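\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\algname}{\textsc{Temper-PD}}

\begin{document}

\begin{center}
{\bf\LARGE The Price of Unknown Weights: Tight Contraction\\[2.5mm]
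Rates for Fair and Robust Federated Learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We determine how fast the error of a distributionally robust federated method can shrink per round. Let $\omega\le 1$ be the dissimilarity of the client Hessians relative to the strong convexity. For the average loss, the squared distance to the solution contracts by $\Theta(\omega^2)$ per round. For the mean loss of the worst $\alpha$-fraction of clients, with $\alpha\le1/2$, we prove that the best possible per-round contraction over $R$ rounds is
\[
\Theta\Big(\omega^2+\omega\min\big\{1,\sqrt{\log(1/\alpha)/R}\big\}\Big).
\]
The lower bound allows randomization, local steps, exact local solves and unrestricted messages, and it uses polynomially many clients. A new algorithm, \algname, attains it. For every fixed condition number, we also show that the robust and average objectives have the same optimal asymptotic rate if and only if $\log(1/\alpha)=o(R)$.
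\end{abstract}

\section{Introduction}

A federated model that is accurate on average may serve some clients badly. Distributionally robust objectives (DRO) address this by letting an adversary reweight the clients. Standard examples are the loss of the worst client~\cite{mohri} and the mean loss of the worst $\alpha$-fraction~\cite{pillutla}. The robust solution still minimizes a weighted average of the client losses, but the weights must be found together with the model.

Yu, Karimireddy, Ma and Jordan~\cite{yu} asked whether such objectives can be optimized at the same rates as the plain average. Their algorithm, \textsc{Scaff-PD}, converges at rate $O(1/R^2)$ for strongly convex losses, and linearly if the weights are strongly regularized. When the server sees individual gradients, a method of Lan and Zhang~\cite{lanzhang} converges linearly without such regularization. Its number of rounds is within a constant factor of the optimum for the average.

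For a linearly convergent method, however, a constant factor in the number of rounds is a power of the error. The gap is clearest for similar clients, the regime in which bias-corrected local computation helps most. With relative dissimilarity $\omega\le1$, the squared error for the average contracts by $\omega^2$ per round~\cite{dane}. The guarantee of~\cite{lanzhang} for the robust objective is about $\omega$ per round, which yields only the square root of the error. We therefore ask:
\begin{center}
\parbox{0.9\textwidth}{\emph{How much of the per-round progress on the average objective survives when the client weights are not known in advance?}}
\end{center}

\subsection{Our Contributions}

\paragraph{Lower bound.} We construct instances on which no method contracts faster than a constant times $\omega^2+\omega\min\{1,\sqrt{\log(1/\alpha)/R}\}$ per round (Theorem~\ref{thm:similar}). The second term comes from a mechanism that the average objective lacks. Loss values shift the optimal weights, and the shift moves the solution in a direction that no client can predict alone.

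\paragraph{Algorithm.} \algname{} matches this bound up to a universal constant in the contraction factor. It updates the weights multiplicatively, at a temperature that follows the current error. Its guarantee does not involve the primal-dual coupling constant or any strong convexity of the regularizer.

\paragraph{Arbitrary conditioning.} For every condition number $\kappa$, the optimal asymptotic rate of the average is attainable exactly when $\log(1/\alpha)=o(R)$ (Theorem~\ref{thm:general}). For $\kappa\ge2$, robustness costs $\Omega(\sqrt\kappa\min\{\log(1/\alpha),\log(1/\varepsilon)\})-O(\sqrt\kappa\log\kappa)$ additional rounds at accuracy $\varepsilon$.

\section{Related Work}

\paragraph{Average objective.} DANE~\cite{dane}, \textsc{Scaffold}~\cite{scaffold} and statistical preconditioning~\cite{spag} exploit similarity between clients. Peaceman--Rachford splitting~\cite{giselsson}, used in FedSplit~\cite{fedsplit}, has the same contraction factor as the two-client chain of Arjevani and Shamir~\cite{arjevani}. In the centralized setting, the exact optimal rate for the distance to the solution~\cite{item} survives the addition of a known nonsmooth term~\cite{proxitem}. Our results show that a known maximum over the weights does change the optimal federated rate.

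\paragraph{Robust objectives.} Sublinear rates for federated DRO appear in~\cite{mohri,deng,pillutla,bai}. The closest work to ours is~\cite{lanzhang}. In our notation, its Theorem~3.2 gives the contraction factor $(\sqrt{4\omega+1}-1)/(\sqrt{4\omega+1}+1)$, and its lower bounds determine the order of the number of rounds. Neither depends on $\alpha$. To our knowledge, the dependence of the contraction factor on $\alpha$ has not been determined before. A different obstacle arises if the server sees only one weighted gradient per round, as in matrix games~\cite{kornowski,karmarkar}. Our lower bounds make no such restriction.

\paragraph{Techniques.} \algname{} combines the prox-linear step~\cite[Section~2.3]{nesterov} with entropic dual updates~\cite{tsengbertsekas,nemirovski}. Tying a dual proximal term to the current error is an idea from stabilized sequential quadratic programming~\cite{wright}. Hiding random directions from local queries follows~\cite{woodworth,diakonikolas}, and our second instance starts from the chain of~\cite{arjevani}. Lemma~\ref{lem:code} is a bounded-density version of a known fact about random polytopes~\cite{litvak}, proved with the block argument of~\cite{montgomery}.

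\section{Problem Setup}

Following~\cite{yu}, we consider $N$ clients and the problem
\begin{equation}\label{eq:dro}
\min_{x\in\R^d}\max_{\lambda\in\Lambda}\Big\{F(x,\lambda):=\sum_{i=1}^N\lambda_if_i(x)-\psi(\lambda)\Big\}.
\end{equation}
Here $\Lambda$ is a closed convex subset of the simplex $\Delta^N$ that contains the uniform vector, and $\psi$ is convex and continuous on $\Lambda$.

\medskip\noindent\textbf{Notation.} We write $(x^\star,\lambda^\star)$ for a saddle point and $F^\star$ for its value. Methods start at $x^0=0$. A function is $\delta$-smooth if its gradient is $\delta$-Lipschitz. For convex $g$ and $\eta\ge0$, let $\prox_{\eta g}(w)=\argmin_u\{\eta g(u)+\frac12\|u-w\|^2\}$.

\medskip\noindent\textbf{The weight set.} We state our theorems for the superquantile (CVaR) objective,
\[
\psi=0,\qquad \Lambda=\Lambda_\alpha:=\{\lambda\in\Delta^N:\lambda_i\le1/(\alpha N)\text{ for all }i\}.
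\]
The case $\alpha=1$ is the average, $\alpha=1/N$ is the worst client, and $\alpha=0.2$ corresponds to the worst-20\% criterion of~\cite{yu}. Remark~\ref{rem:chi} covers the $\chi^2$ penalty.

\medskip\noindent\textbf{Definitions and assumptions.}
\begin{assumption}[Similarity]\label{as:sim}
Each loss has the form $f_i=h+g_i$. The function $h:\R^d\to\R$ is $\mu$-strongly convex and known, and $g_i$ is convex and $\delta$-smooth, with $\mu,\delta>0$. We set
\[
\omega=\frac\delta\mu,\qquad \kappa=1+\omega,\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
\end{assumption}

The $L$-smooth, $\mu$-strongly convex losses of~\cite{yu} are the case $h=\frac\mu2\|\cdot\|^2$, $\delta=L-\mu$, $\kappa=L/\mu$. The assumption also covers Hessian similarity. If the server holds a $\mu_0$-strongly convex loss $f_0$ and every $f_i-f_0$ is $\delta_0$-smooth, take $h=f_0-\frac{\delta_0}2\|\cdot\|^2$. Then $\omega\le1$ whenever $\delta_0\le\mu_0/3$, however ill-conditioned the losses are.

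\begin{definition}[Federated method]\label{def:method}
In each of $R$ rounds, client $i$ makes up to $J\ge1$ queries $(w,\eta)$ with $\eta\ge0$. The answer is $u=\prox_{\eta g_i}(w)$, together with $g_i(u)$ and $\nabla g_i(u)$. A query may depend on a shared random seed, on everything that any client saw in earlier rounds, and on the client's own answers in this round. The output $\hat x$ may depend on the seed and on all answers.
\end{definition}

A query with $\eta=0$ is a local gradient evaluation, and one with $\eta>0$ is an exact local solve. An iteration of \textsc{Scaff-PD} takes two such rounds. Our object of study is
\[
\Err_\alpha(R)=\inf_{\text{methods}}\ \sup\ \frac{\E\|\hat x-x^\star\|^2}{\|x^0-x^\star\|^2},
\]
where the supremum is over all dimensions and all losses that satisfy Assumption~\ref{as:sim} with $x^\star\ne x^0$. For the average, standard methods (see Lemma~\ref{lem:split} and the text after it) give
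\begin{equation}\label{eq:avg}
\Err_1(R)\le\min\{\omega^{2R},\ \kappa q^{2(R-1)}\}.
\end{equation}

\section{\algname: Reweighting at an Adaptive Temperature}

Write $g=(g_1,\dots,g_N)$. For $T\ge0$ and a positive probability vector $p$, define
\begin{equation}\label{eq:S}
S_T(v;p)=\max_{\lambda\in\Lambda}\{\ip\lambda v-\psi(\lambda)-T\,\KL(\lambda\|p)\}.
\end{equation}
The robust loss is $h(x)+S_0(g(x))$, where we omit $p$ when $T=0$. At an iterate $x^t$, we split each $g_i$ into its linearization and a remainder:
\[
\ell_i^t(y)=g_i(x^t)+\ip{\nabla g_i(x^t)}{y-x^t},\qquad D_i^t(y)=g_i(y)-\ell_i^t(y).
\]
Algorithm~\ref{alg} takes a number of epochs $E$, an accuracy $\beta$, and a bound $H>0$ on $\KL(\lambda^\star\|\text{uniform})$. One may always take $H=\log N$, and for $\Lambda_\alpha$ one may take $H=\log(1/\alpha)$.

\begin{algorithm}[ht]
\caption{\algname$(E,\beta,H)$}\label{alg}
\begin{algorithmic}
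\STATE $x^0=0$, \ $p^0=(1/N,\dots,1/N)$
\FOR{$t=0,\dots,E-1$}
\STATE \texttt{\# (1) Report and reweight}
\STATE Each client sends $g_i(x^t)$ and $\nabla g_i(x^t)$
\STATE If $t\ge1$, let $p^t$ be the maximizer in $S_{2T_{t-1}}(g(x^t);p^{t-1})$
\STATE \texttt{\# (2) Estimate the error and set the temperature}
\STATE $\bar x^t=\argmin_y\{h(y)+S_0(\ell^t(y))+\frac\delta2\|y-x^t\|^2\}$
\STATE $\varrho_t=2\kappa\|\bar x^t-x^t\|$; \ if $\varrho_t=0$, return $x^t$
\STATE $T_t=\frac12\delta\varrho_t^2\sqrt{E/(8H)}$, \ $X_t=\{y:\|y-x^t\|\le\varrho_t\}$
\STATE \texttt{\# (3) Solve a problem with known weights}
\STATE $M_t(y)=h(y)+S_{T_t}(\ell^t(y);p^t)+\ip{p^t}{D^t(y)}$
\STATE Find $x^{t+1}\in X_t$ with $M_t(x^{t+1})\le\min_{X_t}M_t+\frac12\beta\mu\varrho_t^2$
\ENDFOR
\STATE \textbf{Return} $x^E$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Freezing the weights of the remainders.} The linearizations are known to the server, which can reweight them without communication. The remainders are unknown, so $M_t$ gives them the fixed weights $p^t$. Step (3) is then a weighted-average problem with a known convex term.

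\medskip\noindent\textbf{The temperature.} A high temperature keeps the weights near $p^t$, so freezing them causes little error. It also biases the solution. The analysis charges this bias to a decrease of $\KL(\lambda^\star\|p^t)$, whose total decrease is at most $H$.

\section{Theoretical Analysis}

The upper bounds below hold for all $N$ and $J$. The lower bounds need a number of clients polynomial in $\kappa$, $R$ and $\log J$.

\begin{condition}\label{cond}
We have $1/N\le\alpha\le1/2$ and $\sqrt N\ge C_0\kappa^2R^2\log(9NJR^2)$, where $C_0$ is a sufficiently large universal constant.
\end{condition}

\subsection{Similar Clients}

\begin{theorem}\label{thm:similar}
Suppose $\omega\le1$ and Condition~\ref{cond} holds. Let
\[
\Gamma=\omega^2+\omega\min\Big\{1,\sqrt{\frac{\log(1/\alpha)}R}\Big\}.
\]
Then $(c\,\Gamma)^R\le\Err_\alpha(R)\le(91\,\Gamma)^R$ for a universal constant $c>0$. The upper bound uses one gradient evaluation per client per round.
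\end{theorem}

\begin{corollary}
Let $\omega\to0$ under Condition~\ref{cond}.
\begin{itemize}
\item (fixed number of rounds) The optimal error is $\Theta_R(\omega^R)$ for every $\alpha\le1/2$, whereas the error for the average is at most $\omega^{2R}$.
\item (the full trade-off) If $\log(1/\alpha)/R=\omega^{2b+o(1)}$ with $b\in[0,1]$, then $\Err_\alpha(R)=\omega^{(1+b+o(1))R}$.
\end{itemize}
\end{corollary}

\begin{remark}
For the worst-20\% objective, the optimal contraction is $\Theta(\omega^2+\omega/\sqrt R)$. Hence no method matches the average when $R\ll\omega^{-2}$. On the other hand, the factor $\Theta(\omega)$ of~\cite{lanzhang} can be improved by a factor of order $\min\{\sqrt R,1/\omega\}$ per round.
\end{remark}

\subsection{Arbitrary Condition Numbers}

\begin{theorem}\label{thm:general}
Let $\kappa>1$ and $\rho\in(q^2,1)$, and suppose Condition~\ref{cond} holds. Then
\[
\frac{q^{2R}}{5\kappa}\exp\Big(c_\kappa\min\Big\{\log\frac1\alpha,\frac R{\sqrt\kappa}\Big\}\Big)\ \le\ \Err_\alpha(R)\ \le\ C\alpha^{-C}\rho^R .
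\]
Here $C$ depends only on $(\kappa,\rho)$. The constant $c_\kappa>0$ depends only on $\kappa$, and it can be taken to be universal for $\kappa\ge2$.
\end{theorem}

For even $N$, the same proof gives $\Err_1(R)\ge q^{2R}/(4\kappa)$. With~\eqref{eq:avg}, this identifies $q^2$ as the optimal asymptotic rate for the average. Taking logarithms in Theorem~\ref{thm:general} gives the following.

\begin{corollary}
Suppose Condition~\ref{cond} holds.
\begin{itemize}
\item (threshold) Fix $\kappa$ and let $R\to\infty$. Then $\Err_\alpha(R)^{1/R}\to q^2$ if and only if $\log(1/\alpha)=o(R)$. For the worst-client objective, the condition is $N=e^{o(R)}$.
\item (additional rounds) Let $\kappa\ge2$, $\varepsilon\in(0,1)$ and $R_0=\log(1/\varepsilon)/\log(1/q^2)$. The average reaches error $\varepsilon$ in $R_0+O(\sqrt\kappa\log\kappa)$ rounds, whereas $\Err_\alpha(R)\le\varepsilon$ forces
\[
R\ge R_0+\Omega\big(\sqrt\kappa\min\{\log(1/\alpha),\log(1/\varepsilon)\}\big)-O(\sqrt\kappa\log\kappa).
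\]
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:chi}
Both theorems hold, with $\alpha=1/N$, for $\Lambda=\Delta^N$ and any fixed $\psi$, including the $\chi^2$ penalty of~\cite{yu}. The upper bounds are proved for general $\psi$. For the lower bounds, adding $\psi$ moves the minimizer by at most $\sqrt{2(\max\psi-\min\psi)/\mu}$. This becomes negligible when each hard loss is rescaled to $s^2f_i(\cdot/s)$ with $s\to\infty$.
\end{remark}

\begin{remark}
The lower bounds apply in particular to methods that use secure aggregation. The upper bounds need exact individual gradients and convex solves at the server. The one in Theorem~\ref{thm:general} also uses exact local solves.
\end{remark}

\section{The Hard Instances}

We describe the two constructions informally here, and prove the lower bounds in Appendix~\ref{app:lower}. In both, the solution has $R+1$ blocks. Block $m$ has length $\zeta_m$ and points along a secret sign vector, its \emph{key}. Each round reveals one key.

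\medskip\noindent\textbf{Moving the solution through loss values.} Probing block $m-1$ along its key changes a gradient by about $\delta\zeta_{m-1}$. With known weights this displaces the solution by $\omega\zeta_{m-1}$, which explains the rate $\omega^2$. The same probe also changes a loss value by about $\delta\zeta_{m-1}^2$. We let this happen only for clients whose public sign agrees with one coordinate of the next key. The optimal weights tilt toward these clients by an amount $\theta$. Their linear terms then add up to a force along the next key, and we obtain $\zeta_m^2\approx\theta\omega\zeta_{m-1}^2$. Tilting $R$ times costs relative entropy about $R\theta^2$, so $\Lambda_\alpha$ permits $\theta\approx\sqrt{\log(1/\alpha)/R}$.

\medskip\noindent\textbf{Thinning a chain.} For general $\kappa$ we start from a chain that is tight for the average. Every $\Theta(\sqrt\kappa)$ blocks, half of the remaining clients turn out to have no further links, which lowers their loss at the solution. We spend this slack on a force that amplifies the rest of the chain by a constant factor. The set $\Lambda_\alpha$ permits about $\log(1/\alpha)$ such halvings.

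\section{Conclusions}

The cost of unknown weights is governed by the entropy available per round, $\log(1/\alpha)/R$. For similar clients we have determined the optimal contraction up to a universal constant. For general $\kappa$ we have located the threshold at which the robust and average rates separate, but the two bounds of Theorem~\ref{thm:general} do not match beyond that. In particular, we do not know whether $O(\sqrt\kappa\log(\kappa/\alpha))$ additional rounds always suffice. The optimal contraction for very few clients also remains open.

\appendix

\section{Technical Lemmas}

The first lemma is the known rate of Peaceman--Rachford splitting~\cite{giselsson,fedsplit}, in the weighted form that we need.

\begin{lemma}[Splitting]\label{lem:split}
Let $P$ be a proper closed convex function known to the server, let each $\phi_i$ be $\mu$-strongly convex and $\kappa\mu$-smooth, and let $y^\circ$ minimize $P+\sum_ip_i\phi_i$ for a known $p\in\Delta^N$. Given all $\nabla\phi_i(x)$, a further $W\ge0$ rounds of proximal queries to the $\phi_i$ produce $z$ with $\|z-y^\circ\|^2\le\kappa q^{2W}\|x-y^\circ\|^2$.
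\end{lemma}
\begin{proof}
Let $\eta=1/(\mu\sqrt\kappa)$. Starting from $u_i=x$, repeat
\[
w_i=u_i-\eta\nabla\phi_i(u_i),\qquad z=\prox_{\eta P}\Big(\sum_ip_iw_i\Big),\qquad u_i\leftarrow\prox_{\eta\phi_i}(2z-w_i).
\]
This iteration has the fixed point $u_i=z=y^\circ$, $w_i^\circ=y^\circ-\eta\nabla\phi_i(y^\circ)$. Use the norm $\|w\|_p^2=\sum_ip_i\|w_i\|^2$. Initially $\|w-w^\circ\|_p\le\sqrt\kappa\|x-y^\circ\|$. Since $\prox_{\eta P}$ is firmly nonexpansive, the map $w\mapsto(2z-w_i)_i$ is nonexpansive and $\|z-y^\circ\|\le\|w-w^\circ\|_p$.

For the new $u_i$, put $a=u_i-y^\circ$ and $b=\eta(\nabla\phi_i(u_i)-\nabla\phi_i(y^\circ))$. The error of $2z-w_i$ is $a+b$, and the error of the new $w_i$ is $a-b$. By~\cite[Theorem~2.1.12]{nesterov}, $\ip ab\ge\frac{\sqrt\kappa}{1+\kappa}(\|a\|^2+\|b\|^2)$. This gives $\|a-b\|\le q\|a+b\|$, so each round multiplies $\|w-w^\circ\|_p$ by at most $q$.
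\end{proof}

Taking $P=h-\frac\mu2\|\cdot\|^2$ and $\phi_i=g_i+\frac\mu2\|\cdot\|^2$ gives the second bound in~\eqref{eq:avg}. For the first, let $\bar g$ be the mean of the $g_i$ and let $x^+$ minimize $h+\ip{\nabla\bar g(x)}\cdot$. Then $\mu\|x^+-x^\star\|\le\|\nabla\bar g(x)-\nabla\bar g(x^\star)\|\le\delta\|x-x^\star\|$.

The next lemma builds a smooth convex function whose dependence on a direction is invisible outside a cone.

\begin{lemma}[Hidden link]\label{lem:link}
Let $0<a\le\varrho$ and $\epsilon\in(0,1)$. There are convex $1$-smooth functions $G^0$ and, for each unit vector $v$, $G^v$ with the following properties.
\begin{enumerate}
\item[(i)] $G^v$ and $G^0$ have the same value and gradient at every $x$ with $\ip vx\le(\epsilon a/\varrho)\|x\|$.
\item[(ii)] If $\|x\|\le\varrho$, then $G^0(x)=0$ and $\nabla G^0(x)=0$. If also $\ip vx=a$, then $G^v(x)=\frac12(1-\epsilon)^2a^2$ and $\nabla G^v(x)=(1-\epsilon)av$.
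\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=(1-\epsilon)a$ and
\[
\varphi^0(w)=t\max\{0,\|w\|-\varrho\},\qquad \varphi^v(w)=t\max\{0,\|w\|-\varrho,\ip vw-\epsilon a\}.
\]
Let $G^0,G^v$ be their Moreau envelopes, $G(x)=\min_w\{\varphi(w)+\frac12\|x-w\|^2\}$. These are convex and $1$-smooth, with gradient $x-w$ at the minimizer $w$.

(i) Put $\nu=\epsilon a/\varrho\le1$. The minimizer $w$ for $\varphi^0$ is a nonnegative multiple of $x$, so $\ip vw-\epsilon a\le\nu(\|w\|-\varrho)$. Hence $\varphi^v(w)=\varphi^0(w)$. Since $\varphi^v\ge\varphi^0$ everywhere, $w$ is also the minimizer for $\varphi^v$.

(ii) The claim on $G^0$ is immediate. For $G^v$, let $w=x-tv$. Then $\ip vw=\epsilon a$ and $\|w\|^2=\|x\|^2-2ta+t^2\le\varrho^2$. Thus $\varphi^v(w)=0$ and $tv\in\partial\varphi^v(w)$, so $w$ is the minimizer.
\end{proof}

We also need a short list of sign vectors whose mean can be tilted toward any sign pattern.

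\begin{lemma}[Tilting]\label{lem:code}
Let $1\le k\le K$ be integers and $\theta=\frac1{600}\sqrt{k/K}$. There is a multiset $\cC\subset\{\pm1\}^K$ of size $O(11^kK\log(2K))$ with the following property. For every $\tau\in\{\pm1\}^K$, some distribution on $\cC$ has mean $\theta\tau$ and gives each element mass at most $(1+44^k/100)/|\cC|$.
\end{lemma}
\begin{proof}
Let $\theta_0=100\theta$, and split $[K]$ into $k$ parts of size at most $2K/k$. Fix $w$ with $\|w\|_1=1$, and let $\sigma$ be uniform on $\{\pm1\}^K$. For a part $B$, the sum $Y=\sum_{m\in B}\sigma_mw_m$ satisfies $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality and symmetry, with probability at least $3/32>1/11$,
\[
Y\ge\tfrac12\|w_B\|_2\ge\|w_B\|_1\sqrt{k/(8K)}.
\]
The parts are independent, so $\ip\sigma w\ge2\theta_0$ with probability at least $11^{-k}$.

Draw $M=\lceil9\cdot11^kK\log(18\sqrt K)\rceil$ independent copies of $\sigma$. By the Chernoff bound, the fraction with $\ip\sigma w\ge2\theta_0$ is below $11^{-k}/2$ with probability at most $\exp(-11^{-k}M/8)$. The $\ell_1$ unit sphere has a $\theta_0$-net of size at most $(3/\theta_0)^K\le(18\sqrt K)^K$. By a union bound, some draw succeeds at every point of the net. Let $\cC$ consist of this draw and its negatives.

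For every $w$, a fraction at least $11^{-k}/4\ge44^{-k}$ of $\cC$ now satisfies $\ip\sigma w\ge\theta_0\|w\|_1$. Consider the means of the distributions on $\cC$ with masses at most $44^k/|\cC|$. They form a compact convex set with support function at least $\theta_0\|w\|_1$, so this set contains $[-\theta_0,\theta_0]^K$. Take a distribution with mean $\theta_0\tau$ and mix it, with weight $1/100$, into the uniform distribution, whose mean is zero.
\end{proof}

\section{Convergence of \algname}\label{app:upper}

\subsection{Progress over the epochs}

\begin{lemma}[Error estimate]\label{lem:radius}
We have $\|\bar x^t-x^\star\|^2\le(\omega/\kappa)\|x^t-x^\star\|^2$ and $\|x^t-x^\star\|\le\varrho_t\le4\kappa\|x^t-x^\star\|$.
\end{lemma}
\begin{proof}
Since $0\le D_i^t(y)\le\frac\delta2\|y-x^t\|^2$, the function minimized by $\bar x^t$ is everywhere at least the robust loss, hence at least $F^\star$. At $x^\star$ it is at most $F^\star+\frac\delta2\|x^\star-x^t\|^2$. It is $(\mu+\delta)$-strongly convex, which gives the first claim. The second follows from $\sqrt{\omega/\kappa}\le1-1/(2\kappa)$ and the triangle inequality.
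\end{proof}

\begin{proposition}\label{prop:main}
For any $\Lambda$ and $\psi$ as in~\eqref{eq:dro}, the output of Algorithm~\ref{alg} satisfies
\[
\|\hat x-x^\star\|^2\le\Big(16\kappa^2\big(\beta+\omega\sqrt{2H/E}\big)\Big)^E\|x^0-x^\star\|^2.
\]
\end{proposition}
\begin{proof}
If the algorithm stops early, it returns $x^\star$ by Lemma~\ref{lem:radius}. Otherwise fix an epoch $t$, drop the index, and let $B=\frac12\delta\varrho^2$. On $X$ we have $D(y)\in[0,B]^N$. By Pinsker's inequality, every $\lambda\in\Delta^N$ satisfies
\[
|\ip{\lambda-p}{D(y)}|\le B\sqrt{\KL(\lambda\|p)/2}\le T\,\KL(\lambda\|p)+\frac{B^2}{8T}.
\]
Substituting this into~\eqref{eq:S} gives, for all $y\in X$,
\[
h(y)+S_{2T}(g(y);p)-\frac{B^2}{8T}\ \le\ M(y)\ \le\ h(y)+S_0(g(y))+\frac{B^2}{8T}.
\]
Use the left inequality at $y=x^{t+1}$ and the right one at $x^\star$, which lies in $X$ by Lemma~\ref{lem:radius}. We obtain
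\begin{equation}\label{eq:sandwich}
h(y)+S_{2T}(g(y);p)\le F^\star+\frac{\beta\mu\varrho^2}2+\frac{B^2}{4T}.
\end{equation}

Let $p^{t+1}$ be the maximizer in $S_{2T}(g(y);p)$. It is positive, because $\Lambda$ contains the uniform vector and the entropy has infinite slope at zero. Put $\Delta_t=\KL(\lambda^\star\|p^t)-\KL(\lambda^\star\|p^{t+1})$. The three-point inequality for this entropic step, followed by strong convexity of $F(\cdot,\lambda^\star)$, gives
\[
h(y)+S_{2T}(g(y);p)\ge F(y,\lambda^\star)-2T\Delta_t\ge F^\star+\frac\mu2\|y-x^\star\|^2-2T\Delta_t.
\]
Combine this with~\eqref{eq:sandwich}, and write $T=Bs$ with $s=\sqrt{E/(8H)}$. Then
\[
\|x^{t+1}-x^\star\|^2\le\varrho_t^2A_t,\qquad A_t:=\beta+\omega\Big(\frac1{4s}+2s\Delta_t\Big).
\]
In particular $A_t\ge0$, even if $\Delta_t<0$. So Lemma~\ref{lem:radius} gives $\|x^{t+1}-x^\star\|^2\le16\kappa^2A_t\|x^t-x^\star\|^2$. Since $\sum_t\Delta_t\le H$, the mean of the $A_t$ is at most $\beta+\omega\sqrt{2H/E}$. The inequality of arithmetic and geometric means finishes the proof.
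\end{proof}

\subsection{Upper bound in Theorem~\ref{thm:similar}}

In step (3), let $y=x^{t+1}$ minimize the $\mu$-strongly convex function $h+S_{T_t}(\ell^t(\cdot);p^t)$ over $X_t$. This needs no further communication. The omitted term $\ip{p^t}{D^t(\cdot)}$ is $\delta\varrho_t$-Lipschitz on $X_t$. Hence, for all $y'\in X_t$,
\[
M_t(y)-M_t(y')\le-\frac\mu2\|y-y'\|^2+\delta\varrho_t\|y-y'\|\le\frac12\omega^2\mu\varrho_t^2.
\]
So Proposition~\ref{prop:main} applies with $E=R$, $\beta=\omega^2$ and $H=\log(1/\alpha)$. As $\kappa\le2$, the contraction factor is at most $64(\omega^2+\omega\sqrt{2H/R})$, which is at most $91\Gamma$ if $H\le R$. If $H>R$, iterate $x^{t+1}=\bar x^t$ instead. By Lemma~\ref{lem:radius}, the factor is then at most $\omega\le\Gamma$. \qed

\subsection{Upper bound in Theorem~\ref{thm:general}}

In step (3), apply Lemma~\ref{lem:split} from $x^t$ with $\phi_i=D_i^t+\frac\mu2\|\cdot\|^2$. Take $P$ equal to $h-\frac\mu2\|\cdot\|^2+S_{T_t}(\ell^t(\cdot);p^t)$ on $X_t$ and $+\infty$ elsewhere. A proximal query to $\phi_i$ is a proximal query to $g_i$ with other parameters. We obtain $z$ with $\|z-y^\circ\|^2\le\kappa q^{2W}\varrho_t^2$, where $y^\circ=\argmin_{X_t}M_t$.

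Spend one more round on the values and gradients at $z$. In $M_t$, replace $\ip{p^t}{D^t(\cdot)}$ by its linearization at $z$ plus $\frac\delta2\|\cdot-z\|^2$, and let $x^{t+1}$ minimize the result over $X_t$. This model lies between $M_t$ and $M_t+\frac\delta2\|\cdot-z\|^2$. Thus $W+2$ rounds per epoch achieve $\beta=\omega\kappa q^{2W}$.

Since $\rho>q^2$, we can fix $W=W(\kappa,\rho)$ with $32\kappa^2\beta\le\rho^{W+2}$. Let $E=\lfloor R/(W+2)\rfloor$. Using $\omega\sqrt{2H/E}\le\beta+\omega^2H/(2\beta E)$ in Proposition~\ref{prop:main}, we get
\[
\Err_\alpha(R)\le(32\kappa^2\beta)^E\exp\Big(\frac{\omega^2H}{4\beta^2}\Big)\le\rho^{R-W-2}\,\alpha^{-\omega^2/(4\beta^2)}.
\]
If $E=0$, the output $x^0$ satisfies the last bound. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Common setup}

Let $K=R+1$, $h=\frac\mu2\|\cdot\|^2$, and $x=(x_1,\dots,x_K)\in(\R^n)^K$. Draw independent uniform keys $\tau_1,\dots,\tau_K\in\{\pm1\}^n$ and put $e_m=\tau_m/\sqrt n$. In both constructions the solution will be
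\[
x^\star=(\zeta_1e_1,\dots,\zeta_Ke_K)
\]
for deterministic $\zeta_m>0$. To verify this, it suffices to find $\lambda^\star\in\Lambda_\alpha$ that is supported on clients with the largest loss at $x^\star$ and satisfies $\sum_i\lambda_i^\star\nabla f_i(x^\star)=0$.

Each $g_i$ is an affine function plus $\delta$ times a sum of \emph{links} from Lemma~\ref{lem:link}, at most one for each level $m\in\{2,\dots,K\}$. The link of level $m$ acts either on $x_{m-1}$, with direction $v_m=e_{m-1}$, or on $(x_{m-1},x_m)$, with direction $v_m=(e_{m-1},-e_m)/\sqrt2$. It is either \emph{on} ($G^{v_m}$) or \emph{off} ($G^0$). The links of one client act on disjoint blocks, so $g_i$ is convex and $\delta$-smooth. The levels held by a client and the parameters $(a,\varrho,\epsilon)$ do not depend on the keys. Let $g_i^r$ be $g_i$ with all links of level greater than $r$ switched off.

\begin{lemma}[One key per round]\label{lem:hide}
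Let $0<\nu\le1/2$ and $n=\lceil8\nu^{-2}\log(9NJR^2)\rceil$, and suppose every link has $\epsilon a/\varrho\ge\nu$. Suppose also that, for all $i$ and $r\le R$:
\begin{enumerate}
\item[(a)] $g_i^r$ is determined by $\tau_1,\dots,\tau_r$;
\item[(b)] for each level $m>r$ held by client $i$, $g_i^r$ depends on at most one fixed coordinate of $v_m$.
\end{enumerate}
Then every federated method has $\E\|\hat x-x^\star\|^2\ge\zeta_K^2/2$ for some choice of the keys.
\end{lemma}
\begin{proof}
Consider the modified run in which client $i$ is answered from $g_i^r$ in round $r$. By (a), everything seen through round $r$ is a function of the seed and $\tau_1,\dots,\tau_r$.

Let $u$ be a point returned to client $i$ in round $r$. Let $m>r$ be a level that the client holds, and let $u'$ be the restriction of $u$ to the blocks of that link. The point $u$ is a function of the seed, $\tau_1,\dots,\tau_{r-1}$ and $g_i^r$, while $v_m$ involves only keys of index at least $r$. By (b), all but at most one of the coordinates of $v_m$ are independent of $u$. The exceptional coordinate contributes at most $\|u'\|/\sqrt n\le\nu\|u'\|/2$ to $\ip{v_m}{u'}$. Hoeffding's inequality for the others gives
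\[
\Pr\big(\ip{v_m}{u'}>\nu\|u'\|\big)\le e^{-n\nu^2/8}\le\frac1{9NJR^2}.
\]
The output is independent of $\tau_K$, so the same bound holds for the event $\ip{e_K}{\hat x_K}>\nu\|\hat x_K\|$. There are at most $NJR^2+1$ such events, and with probability at least $2/3$ none occurs.

In that case Lemma~\ref{lem:link}(i) shows that $g_i$ and $g_i^r$ have the same value and gradient at every returned point. The answer to a query $(w,\eta)$ is the unique solution of $u+\eta\nabla g_i(u)=w$. By induction, the true run therefore equals the modified run. Moreover,
\[
\|\hat x-x^\star\|^2\ge\|\hat x_K\|^2-\zeta_K\|\hat x_K\|+\zeta_K^2\ge\tfrac34\zeta_K^2.
\]
Taking expectations and fixing the worst keys proves the claim.
\end{proof}

\noindent\textbf{Padding.} It is enough to build an instance with $N_0\le N/4$ clients and optimal weights at most $3/(4\alpha N_0)$. Copy each client $\lfloor N/N_0\rfloor\ge3N/(4N_0)$ times and split its weight equally among the copies. Fill the remaining places with further copies of weight zero. The resulting weights lie in $\Lambda_\alpha$.

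\subsection{The first instance}

\begin{proposition}\label{prop:tilt}
If $\omega\le1$ and Condition~\ref{cond} holds, then $\Err_\alpha(R)\ge\big(c\,\omega\min\{1,\sqrt{\log(1/\alpha)/R}\}\big)^R$ for a universal $c>0$.
\end{proposition}
\begin{proof}
\emph{Parameters.} Let $k=\min\{K,\max\{1,\lfloor\log_{121}(1/\alpha)\rfloor\}\}$, and take $\theta$ and $\cC$ from Lemma~\ref{lem:code}. Then
\[
\theta=\Omega\big(\min\{1,\sqrt{\log(1/\alpha)/R}\}\big),\qquad 11^k\le11\sqrt N,\qquad 1+\frac{44^k}{100}\le\frac3{4\alpha}.
\]
The last inequality uses $\alpha\le1/2$, and also $44^k\le1/\alpha$ when $k\ge2$. Take $n$ from Lemma~\ref{lem:hide} with $\nu=1/2$. Set $\zeta_1=1$ and
\[
\mu_m=\mu+\frac{(1+\theta)\delta}4\one\{m<K\},\qquad
\zeta_m^2=\frac{\theta\delta}{16\mu_m}\zeta_{m-1}^2\ \ (m\ge2),\qquad
\gamma_m=\frac{\mu_m\zeta_m}\theta.
\]
Note that $2\gamma_m\zeta_m=\delta\zeta_{m-1}^2/8$ for $m\ge2$.

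\emph{Clients.} The clients are the pairs $(s,\sigma)\in[n]\times\cC$. By Condition~\ref{cond}, there are $N_0\le N/4$ of them. Write $\chi_m=\sigma_m\tau_{m,s}\in\{\pm1\}$ and
\[
g_{s,\sigma}(x)=2\gamma_1\zeta_1\one\{\chi_1=1\}+\delta\sum_{m=2}^KG_m(x_{m-1})-\sqrt n\sum_{m=1}^K\gamma_m\sigma_mx_{m,s}.
\]
The link $G_m$ has direction $e_{m-1}$ and parameters $a=\varrho=\zeta_{m-1}$, $\epsilon=1/2$. It is on exactly when $\chi_m=1$.

\emph{Optimality.} By Lemma~\ref{lem:link}(ii), a link that is on contributes the value $\delta\zeta_{m-1}^2/8$ and the gradient $\frac12\delta\zeta_{m-1}e_{m-1}$ at $x^\star$. A link that is off contributes nothing. Therefore
\[
g_{s,\sigma}(x^\star)=\sum_{m=1}^K\gamma_m\zeta_m\big(2\cdot\one\{\chi_m=1\}-\chi_m\big)=\sum_{m=1}^K\gamma_m\zeta_m,
\]
so all clients have the same loss at $x^\star$.

Define $\lambda^\star$ by drawing $s$ uniformly, and then drawing $\sigma$ from the distribution of Lemma~\ref{lem:code} with mean $\theta(\tau_{1,s},\dots,\tau_{K,s})$. Its entries are at most $3/(4\alpha N_0)$. Under $\lambda^\star$, each link is on with probability $(1+\theta)/2$. The mean gradient of the $m$th linear term is $-\theta\gamma_me_m$. Hence block $m$ of $\sum_i\lambda_i^\star\nabla f_i(x^\star)$ equals $(\mu_m\zeta_m-\theta\gamma_m)e_m=0$, and $x^\star$ is the solution.

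\emph{Conclusion.} The function $g^r_{s,\sigma}$ depends only on $\tau_1,\dots,\tau_{r-1}$ and the single sign $\tau_{r,s}$, so Lemma~\ref{lem:hide} applies. Since $\mu\le\mu_m\le3\mu/2$, we have $\theta\omega/24\le\zeta_m^2/\zeta_{m-1}^2\le1/16$. Thus $\|x^\star\|^2\le16/15$ and
\[
\Err_\alpha(R)\ge\frac{\zeta_K^2}{2\|x^\star\|^2}\ge\frac13\Big(\frac{\theta\omega}{24}\Big)^R\ge\Big(\frac{\theta\omega}{72}\Big)^R.\qedhere
\]
\end{proof}

\subsection{The second instance: lower bound in Theorem~\ref{thm:general}}

\emph{Parameters.} Let $\epsilon=1/(4R)$, $\delta'=(1-\epsilon)\delta$ and $\xi=4\mu/\delta'$. Let $\tilde q\in(0,1)$ solve $(1-\tilde q)^2/\tilde q=\xi$. Since $(1-q)^2/q=4\mu/\delta$, we have $(1-\epsilon)q\le\tilde q\le q$. Put
\[
\bar u=\frac1{\tilde q}-1,\qquad I=\Big\lceil\frac1{1-\tilde q}\Big\rceil\le2\sqrt\kappa,\qquad \vartheta=\frac{\tilde q^{\,4I}}{16},\qquad
k=\min\Big\{\Big\lfloor\log_4\frac1\alpha\Big\rfloor,\Big\lfloor\frac R{5I}\Big\rfloor\Big\}.
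\]
Then $I\bar u\ge1$ and $\xi\le\bar u\le I\xi$. The clients will be thinned at the levels $\cM=\{K-4Ij:1\le j\le k\}$, all of which exceed $I$.

\medskip\noindent\emph{Amplitudes.} Let $\Psi(u)=\xi+u/(1+u)$. Starting from $u_{K+1}=0$ and $\zeta_K=1$, define for $m=K,\dots,2$
\begin{equation}\label{eq:rec}
u_m=\Psi(u_{m+1})-\vartheta\bar u\,\one\{m\in\cM\},\qquad \zeta_{m-1}=(1+u_m)\zeta_m.
\end{equation}
We claim that
\begin{enumerate}
\item[(i)] $\xi/4\le u_m\le\bar u$ for $2\le m\le K$;
\item[(ii)] $u_{m+j}\ge\bar u/2$ for $m\in\cM$ and $1\le j\le2I$;
\item[(iii)] $\bar u-u_{m-j}\ge\vartheta\bar u\,\tilde q^{\,2j}$ for $m\in\cM$ and $0\le j<I$.
\end{enumerate}
The map $\Psi$ is increasing and fixes $\bar u$. The difference $\Psi(u)-u=\xi-u^2/(1+u)$ is concave, equals $\xi$ at $0$, and vanishes at $\bar u$. It is therefore nonnegative on $[0,\bar u]$ and at least $\xi/2$ on $[0,\bar u/2]$. So $I$ or more applications of $\Psi$ take $[0,\bar u]$ into $[\bar u/2,\bar u]$. The subtractions in~\eqref{eq:rec} are $4I$ steps apart and have size at most $\bar u/16$. Backward induction now gives (i) and (ii). Claim (iii) follows because $\Psi'\ge\tilde q^{\,2}$ on $[0,\bar u]$.

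By (i), every factor $1+u_m$ is at most $1/\tilde q$. By (iii), $kI$ of these factors are at most $\big(1-\vartheta(1-\tilde q)\tilde q^{\,2I}\big)/\tilde q$. Also $u_m\ge\xi/4\ge1/\omega$. With $c_0=\tilde q^{\,6I}/16$, we conclude that
\begin{equation}\label{eq:amp}
\zeta_1\le\tilde q^{-R}e^{-c_0k},\qquad \frac{\zeta_m}{\zeta_{m-1}}\le1-\frac1\kappa,\qquad \|x^\star\|^2\le\kappa\zeta_1^2.
\end{equation}
Let $d_m=\zeta_{m-1}-\zeta_m=u_m\zeta_m$, $d_{K+1}=0$, and $\gamma_m=\frac14\delta'\vartheta\bar u\zeta_m\one\{m\in\cM\}$. Multiplying~\eqref{eq:rec} by $\delta'\zeta_m/4$ gives
\begin{equation}\label{eq:balance}
\mu\zeta_m+\frac{\delta'}4(d_{m+1}-d_m)-\gamma_m=0\qquad(2\le m\le K).
\end{equation}
Define $d_1$ so that~\eqref{eq:balance} also holds for $m=1$.

\medskip\noindent\emph{Clients.} Take $n$ from Lemma~\ref{lem:hide} with $\nu=1/(8\kappa R)$. The clients are the triples $(b,s,\sigma)\in\{0,1\}\times[n]\times\{\pm1\}^{\cM}$. Since $2^k\le\alpha^{-1/2}\le\sqrt N$, Condition~\ref{cond} gives $N_0=2^{k+1}n\le N/4$. Write $\chi_m=\sigma_m\tau_{m,s}$ for $m\in\cM$, and
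\[
g_{b,s,\sigma}(x)=A_b-\frac{b\,\delta'd_1}2\ip{e_1}{x_1}-\sqrt n\sum_{m\in\cM}\gamma_m\sigma_mx_{m,s}
+\delta\sum_{\substack{2\le m\le K\\ m\equiv b\ (\mathrm{mod}\ 2)}}G_m(x_{m-1},x_m).
\]
The link $G_m$ has direction $(e_{m-1},-e_m)/\sqrt2$ and parameters $a=d_m/\sqrt2$, $\varrho=\sqrt2\zeta_{m-1}$ and $\epsilon$. By~\eqref{eq:amp}, $\epsilon a/\varrho\ge\nu$. The link is on exactly when $\chi_{m'}=1$ for all $m'\in\cM$ with $m'<m$. At $x^\star$, a link that is on contributes the value $\frac14(1-\epsilon)\delta'd_m^2$ and the gradient $\frac12\delta'd_m(e_{m-1},-e_m)$.

Call a client \emph{surviving} if all its $\chi_m$ equal $1$. For a surviving client, $g_{b,s,\sigma}(x^\star)$ depends only on $b$, and in particular not on the keys. Choose the constants $A_0,A_1$ to make it zero.

\medskip\noindent\emph{Optimality.} Let $\lambda^\star$ be uniform on the $2n$ surviving clients. Its entries are at most $2^k/N_0\le3/(4\alpha N_0)$. Block $m$ of $\sum_i\lambda_i^\star\nabla f_i(x^\star)$ is $e_m$ times the left side of~\eqref{eq:balance}, so it vanishes.

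Now consider another client, and let $m_0$ be the first level with $\chi_{m_0}=-1$. Compare it at $x^\star$ with a surviving client that has the same $b$. For each $m\in\cM$ with $m\ge m_0$, its linear term is larger by at most $2\gamma_m\zeta_m$. For each such $m$, its $I$ links with levels in $(m,m+2I]$ are off, and these intervals are disjoint. By (i) and (ii), $d_{m+j}\ge\frac12\bar u\,\tilde q^{\,2I}\zeta_m$ for $1\le j\le 2I$. So the $I$ missing links lower the loss by at least
\[
\frac{(1-\epsilon)\delta'}{16}\,I\bar u^2\tilde q^{\,4I}\zeta_m^2\ \ge\ \frac12\delta'\vartheta\bar u\zeta_m^2\ =\ 2\gamma_m\zeta_m.
\]
The surviving clients therefore have the largest loss, and $x^\star$ is the solution.

\medskip\noindent\emph{Conclusion.} We check the hypotheses of Lemma~\ref{lem:hide}. If $b\equiv r\pmod 2$, then $g^r_{b,s,\sigma}$ depends only on $\tau_1,\dots,\tau_r$, and the client's later links involve keys of index at least $r+1$. Otherwise it depends only on $\tau_1,\dots,\tau_{r-1}$, and the later links involve keys of index at least $r$. The lemma, together with~\eqref{eq:amp} and $(1-\epsilon)^{2R}\ge1/2$, gives
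\begin{equation}\label{eq:chain}
\Err_\alpha(R)\ge\frac1{2\kappa\zeta_1^2}\ge\frac{q^{2R}}{4\kappa}e^{2c_0k}.
\end{equation}
Finally, $k\ge\frac1{10}\min\{\log(1/\alpha),R/\sqrt\kappa\}-1$ and $e^{-2c_0}\ge4/5$. The function $t\mapsto t^{1+1/(1-t)}$ increases on $(0,1)$, and $\tilde q\ge3q/4$. Hence $\tilde q^{\,I}$, and with it $c_0$, is bounded below by a positive increasing function of $\kappa$. This proves the lower bound in Theorem~\ref{thm:general}. \qed

\medskip
With $k=0$ there are only two distinct losses, each of weight $1/2$. So~\eqref{eq:chain} with $k=0$ also holds for the average when $N$ is even.

\subsection{Lower bound in Theorem~\ref{thm:similar}}

For $\omega\le1$ we have $\kappa\le2$ and $q=\omega/(\sqrt\kappa+1)^2\ge\omega/6$. So~\eqref{eq:chain} gives $\Err_\alpha(R)\ge(\omega^2/288)^R$. Proposition~\ref{prop:tilt} gives the corresponding bound for the second term of $\Gamma$. One of the two terms is at least $\Gamma/2$, which completes the proof. \qed

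\end{document}
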